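\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathbb T}
\newcommand{\tr}{\operatorname{tr}}
\begin{document}

\begin{center}
{\large\bf Random pseudo-inverse estimators with arbitrary frequencies:\\ variance of optimal order from a linear number of samples}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract}--- We study least squares regression on $N$ arbitrary trigonometric monomials, in any number of variables, from $n$ independent uniform points. The classical stability analysis requires $n\gtrsim N\log N$. We prove that the random Gram matrix satisfies $\E\tr A_N^{-q}\le C_qN$ for every $q\ge1$ as soon as $n\ge CqN$. The constants depend neither on the frequencies nor on the number of variables, and the order $qN$ cannot be lowered in general. Hence the pseudo-inverse estimator, with no regularization, truncation or selection of points, has variance of the optimal order $\sigma^2N/n$ at a linear sample size. For $1\le s<2$ and $n\ge C_sN$, its mean $L^s$ error is bounded by a constant times the sum of $\sigma\sqrt{N/n}$ and the best $L^2$ approximation error. The same holds for Chebyshev polynomials of arbitrary degrees under the arcsine law, with $N$ replaced by the maximum of the sum of the squared basis functions. The main tool is an uncertainty inequality for arbitrary frequencies which tolerates exceptional sets of small but fixed measure.

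\section{Introduction}

Let $\T=\mathbb R/2\pi\mathbb Z$, and suppose that $f\in L^2(\T^d)$ is observed through
\begin{equation}\label{model}
Y_i=f(X_i)+\varepsilon_i,\qquad 1\le i\le n.
\end{equation}
The $X_i$ are independent and uniform on $\T^d$. The $\varepsilon_i$ are i.i.d., centered, of variance $\sigma^2$ and independent of the $X_i$. Given a set $\Lambda\subset\mathbb Z^d$ of $N$ frequencies, put
$$V_\Lambda=\operatorname{Span}\{e^{i\lambda\cdot x},\ \lambda\in\Lambda\},\qquad B_N=\frac1{\sqrt n}\big[e^{i\lambda\cdot X_j}\big]_{j,\lambda},\qquad A_N=B_N^*B_N .$$
The pseudo-inverse estimator $\widehat f_{n,N}\in V_\Lambda$ has coefficient vector $n^{-1/2}A_N^{-1}B_N^*(Y_j)_j$. The noise contributes exactly $\sigma^2n^{-1}\E\tr A_N^{-1}$ to its risk, which is at least $\sigma^2N/n$.

Ben Saber and Karoui \cite{BK} advocate the analogous estimator for Jacobi polynomials and Beta distributed points, on the ground that it needs no regularization. Their most favorable case is that of Chebyshev polynomials, which becomes a case of \eqref{model} under $x=\cos\vartheta$. Even there, their analysis requires at least $n\gtrsim N\log N$, and their risk bound concerns a truncated estimator. We ask how many points the unmodified estimator really needs.

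For arbitrary frequencies, the known sufficient condition is $n\gtrsim N\log N$; see \cite{GPR,CDL} and the surveys \cite{Adcock,KU}. Its proof by matrix concentration applies to every bounded orthonormal system. In that generality the logarithm is necessary, since the characters of a group of order $N$ cannot be separated before every element has been drawn. A linear sample size is known to suffice if the points are selected \cite{BSS,KU} or drawn dependently \cite{DWH}. For independent points, Mourtada \cite{Mourtada} bounds the inverse moments at a linear sample size under a uniform small ball condition. That condition fails here, because a trigonometric polynomial can be concentrated on a set of measure of order $1/N$. Indeed, the expected risk under independent uniform sampling can be infinite \cite{XS}.

Our main result, Theorem \ref{main}, states that for all $d$, $\Lambda$ and $q\ge1$,
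\begin{equation}\label{goal}
n\ge CqN\quad\Longrightarrow\quad \E\tr A_N^{-q}\le C_qN .
\end{equation}
It does not say that the condition number stays bounded. That is false for consecutive frequencies, because the largest gap between the points has length of order $(\log n)/n$. It says that the small eigenvalues are too few to affect the order of the variance.

The proof has two parts. Let $F$ be the random set of points at which the sample does not control the elements of $V_\Lambda$. We first show that, apart from an expected proportion of directions exponentially small in $k$, no function with $N/k$ prescribed frequencies is concentrated on $F$ or on certain enlargements of $F$. We then show that this property implies $\|p\|\le e^{Ck}\|p\|_{L^2(F^c)}$ on almost all of $V_\Lambda$. The exponent must be linear in $k$ to give \eqref{goal}. For sets of measure $|F|\lesssim k/N$ the latter inequality is due to Nazarov \cite{N2}, but our sets are far larger. We borrow from \cite{N1} the removal of frequencies by differential operators, controlled by a weak type bound for logarithmic derivatives. The combination of Taylor expansion with Remez's inequality follows Kovrijkine \cite{Kov}.

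Section 2 collects the classical tools. Sections 3 and 4 contain the probabilistic and the deterministic parts of the proof. Section 5 proves \eqref{goal} and derives the error bounds.

\section{Mathematical preliminaries}

Until section 5 we take $d=1$. We write $|F|$ for the normalized measure of $F\subset\T$, $\|\cdot\|$ for the norm of $L^2(\T)$, and $\|f\|_F=\|f1_F\|$. The letters $C,c$ denote positive absolute constants. Put $v(x)=(e^{-i\lambda x})_{\lambda\in\Lambda}$, so that $A_N=\frac1n\sum_iv(X_i)v(X_i)^*$. For $I\subset\Lambda$, let $T_I(w)$ be the matrix of the form $\int w|p|^2$ on $V_I$. Its trace is $\#I\int w$.

Functions on $\T$ are also viewed as functions on $\mathbb R$. The \emph{window} of radius $T$ at $x$ is $[x-T,x+T]$. The maximal function $Mf(x)$ is the supremum of the means of $|f|$ over these windows, and $\|Mf\|\le C\|f\|$. Let $P\neq0$ be a complex algebraic polynomial of degree at most $k$, and $W$ a window of radius $T$. We use the following results; see \cite{BE} for the first two and \cite{N1} for the others.
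\begin{itemize}
\item[(P1)] (Remez) If $|P|\le1$ off a fraction $t\le\frac12$ of $W$, then $\sup_W|P|\le e^{Ck\sqrt t}$.
\item[(P2)] (Bernstein) On the middle half of $W$, $|P^{(\nu)}|\le(Ck/T)^\nu\sup_W|P|$ for all $\nu$.
\item[(P3)] The set $\{y\in\mathbb R:|P'(y)|>u|P(y)|\}$ has length at most $Ck/u$.
\item[(P4)] (Tur\'an--Nazarov) A trigonometric polynomial $p$ with $k$ terms satisfies $\|p\|\le(C/|E|)^k\sup_E|p|$ whenever $|E|>0$.
\end{itemize}

Let $f$ be a finite sum of exponentials with frequencies in $[-R,R]$. We denote by $m(D)$ the operator which multiplies $e^{i\lambda x}$ by $m(\lambda)$. For a fixed point $x$, put
$$[f]_R=\sup_{\nu\ge0}\,(2R)^{-\nu}|f^{(\nu)}(x)|,\qquad\text{so that}\qquad|f(x+y)|\le[f]_R\,e^{2R|y|}.$$
For every entire function $m$,
\begin{gather}
M(m(D)f)\le C\sup_{|\zeta|\le2R}|m(\zeta)|\,Mf,\qquad [f]_R\le CMf(x),\label{mult}\\
|m(D)f(x)|\le2[f]_R\sup_{|\zeta|\le4R}|m(\zeta)|.\label{mult2}
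\end{gather}
For the first inequality, cut $m$ off smoothly between $R$ and $3R/2$. The resulting convolution kernel is at most $C\sup|m|\,R/(1+R^2y^2)$. The second follows by taking $m(\zeta)=\zeta^\nu$, and \eqref{mult2} follows from Cauchy's bounds on the Taylor coefficients of $m$.

Next we define enlargements of a set $F\subset\T$. For $0<t<1$, let $\mathcal R_tF$ be the set of $x$ such that $F$ fills more than a fraction $t$ of some interval $[x,x+T]$. By Riesz's rising sun lemma, it contains almost all of $F$ and has measure exactly $\min(1,|F|/t)$. Let $F^{[t]}$ be obtained by applying $\mathcal R_t$ and then its mirror image. This operation is monotone and commutes with translations. Moreover,
\begin{equation}\label{sun}
|F^{[t]}|=\min(1,|F|/t^2),\qquad M1_F\le t\ \text{ outside }F^{[t]}.
\end{equation}
An \emph{enlargement of ratio $\gamma$} is a composition of such operations for which the product of the numbers $t^{-2}$ is $\gamma$.

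Finally, let $Z_1,\dots,Z_n$ be adapted random $k\times k$ matrices with $0\preceq Z_i\preceq\beta\,\mathrm{Id}$. Then
\begin{equation}\label{tropp}
\E\tr\exp\Big(\frac1\beta\sum_i\big(\tfrac12\E_{i-1}Z_i-Z_i\big)\Big)\le k .
\end{equation}
This is Tropp's trace supermartingale \cite{Tropp}, combined with $\log\E_{i-1}e^{-Z_i/\beta}\preceq-\E_{i-1}Z_i/(2\beta)$.

\section{Random Gram matrices and the set of unstable points}

We begin with a logarithmic moment bound.

\begin{proposition}\label{logmoment}
If $G=\sum_{i\le3N}v(X_i)v(X_i)^*$, then $G$ is almost surely invertible and
$$\E\int_\T\log\big(1+v(y)^*G^{-1}v(y)\big)\,dy\le100 .$$
\end{proposition}

\noindent{\bf Proof:} Write $\Lambda=\{\lambda_1<\dots<\lambda_N\}$. Let $\Delta_{k,n}$ be the unnormalized Gram determinant of the first $k$ exponentials at the first $n$ points, with $\Delta_{0,n}=1$. The ratio $\rho_{k,n}=\Delta_{k+1,n}/\Delta_{k,n}$ is the minimum of $\sum_{i\le n}|P(X_i)|^2$ over $P\in e^{i\lambda_{k+1}x}+V_{\{\lambda_1,\dots,\lambda_k\}}$. If $P$ is the minimizer, the rank one update formula for least squares gives
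$$\frac{\Delta_{k+1,n+1}}{\Delta_{k,n}}\Big(1-\frac{\rho_{k,n}}{\rho_{k,n+1}}\Big)=|P(X_{n+1})|^2,\qquad n\ge k .$$
The leading coefficient of $P$ is $1$, so $\int\log|P|\ge0$ by Jensen's formula. Put $d_{k,n}=\E\log\Delta_{k,n}$. Taking $n=k$, where $\rho_{k,k}=0$, shows inductively that $\Delta_{k,k}>0$ almost surely and $d_{k,k}\ge0$. Hence $0\le d_{k,n}\le k\log n$ for $n\ge k\ge1$.

Put $r_{k,n}=d_{k+1,n}-d_{k,n}\le\log n$ and $h_{k,n}=d_{k,n+1}-d_{k,n}\ge0$. The quantity to be bounded is $h_{N,3N}$, and $h_{k,n}$ decreases with $n$. From $1-u\le\log(1/u)$ and Jensen's inequality,
\begin{equation}\label{toda}
d_{k+1,n+1}-d_{k,n}\ge-\log(r_{k,n+1}-r_{k,n}),\qquad n>k .
\end{equation}
Let $U(e)=N^{-1}\max_{k\le N}(k\log4N-d_{k,k+e})$. It decreases with $e$, and $U(0)\le\log4N$. The monotonicity of $h$ gives
\begin{equation}\label{hU}
h_{k,k+e+l}\le NU(e)/l\qquad\text{if }e+l\le3N .
\end{equation}

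Suppose that $e\le N$ and $u=U(e)\ge100$. Take $l=\lceil N/u\rceil\le2N/u$ and $e'=e+l$. For $1\le k_0\le N$, telescoping and \eqref{hU} yield
$$\sum_{k<k_0}(r_{k,k+e'+l+1}-r_{k,k+e'+1})\le k_0\log4N-d_{k_0,k_0+e'}+\sum_{k<k_0}h_{k,k+e'}\le\frac{2N^2u}{l}.$$
Sum \eqref{toda} over $k<k_0$ with $n=k+j$, and average over $e'<j\le e'+l$. By concavity of the logarithm,
$$k_0\log4N-d_{k_0,k_0+e+2l}\le k_0\log\frac{8N^3u}{k_0l^2}\le N\big(1+\log(8u^3)\big).$$
Thus $U(e+2l)\le u/2$. Start at $e=0$ and repeat this step until $U<100$. The increments $2l\le4N/u$ add up to at most $8N/100$. So $U(N)\le100$, and \eqref{hU} with $k=e=l=N$ completes the proof.\hfill$\square$\\

Fix $L\ge1$. For a finite sample $X$, define
\begin{equation}\label{defF}
G_X=Ne^{-L}\mathrm{Id}+\sum_{x\in X}v(x)v(x)^*,\quad u_X=\log(1+v^*G_X^{-1}v),\quad F_X=\{u_X>L/2\}.
\end{equation}
The added multiple of the identity serves only in the analysis. We have $0\le u_X\le2L$, and $u_X$ decreases when points are added.

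\begin{proposition}\label{spread}
Let $X$ consist of $n\ge CN$ independent uniform points. Let $\mathcal O$ be an enlargement of ratio $\gamma\le cL$, and let $\emptyset\ne I\subset\Lambda$. The number $z$ of eigenvalues of $T_I(1_{\mathcal OF_X})$ above $1/16$ satisfies
$$\E z\le\#I\,\exp\Big(-\frac{cn}{\gamma\,\#I}\Big).$$
\end{proposition}

\noindent{\bf Proof:} Put $m=3N$, and let $S_k$ be the first $k$ points of an auxiliary independent uniform sample. For any finite sample $X$, set
$$g_X=\frac4L\int_{L/4}^{L/2}1_{\mathcal O\{u_X>a\}}\,da,\qquad\Phi_X=\frac1m\sum_{k=0}^{m-1}\E_S\,g_{X\cup S_k}.$$
Both functions take values in $[0,1]$ and decrease when points are added. Also $g_X\ge1_{\mathcal OF_X}$. By translation invariance, $\E_Sg_{S_m}$ is a constant function. By \eqref{sun} and Proposition \ref{logmoment}, it is at most $400\gamma/L\le1/32$. Hence, for a uniform point $x$,
\begin{equation}\label{drift}
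\Phi_X-\E_x\Phi_{X\cup x}=\frac1m\big(g_X-\E_Sg_{X\cup S_m}\big)\ge\frac1m\Big(1_{\mathcal OF_X}-\frac1{32}\Big).
\end{equation}

We claim that a single point changes $\Phi$ very little. The equality in \eqref{sun} gives $\int(g_X-g_{X'})\le\frac{4\gamma}L\int(u_X-u_{X'})$ for $X\subset X'$. Since $u_X(y)=\log\det G_{X\cup y}-\log\det G_X$, we also have
$$\sum_{k<m}\E_S\int u_{X\cup S_k}=\E_S\log\det G_{X\cup S_m}-\log\det G_X .$$
This is the telescoping behind the area theorem of coding theory \cite{AKB}. Subtracting the same identity for $X\cup x$, we get for every $x$
\begin{equation}\label{lip}
\int(\Phi_X-\Phi_{X\cup x})\le\frac{4\gamma}{mL}\big(u_X(x)-\E_Su_{X\cup S_m}(x)\big)\le\frac{8\gamma}m .
\end{equation}

Now reveal the random sample $X$ point by point. Let $\Phi_i$ correspond to its first $i$ points, and put $Z_i=T_I(\Phi_{i-1}-\Phi_i)$. By \eqref{lip}, $0\preceq Z_i\preceq\beta\,\mathrm{Id}$ with $\beta=8\gamma\#I/m$. By telescoping and \eqref{drift},
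$$\sum_iZ_i\preceq\mathrm{Id},\qquad\sum_i\E_{i-1}Z_i\succeq\frac nm\Big(T_I(1_{\mathcal OF_X})-\frac1{32}\mathrm{Id}\Big).$$
So \eqref{tropp} gives $\E z\cdot\exp\big(\beta^{-1}(\frac n{64m}-1)\big)\le\#I$. This is the assertion when $n\ge128m$.\hfill$\square$

\section{An uncertainty inequality for arbitrary frequencies}

We first prove two local lemmas. The point $x$ is fixed, and all windows are centered at $x$.

\begin{lemma}\label{inner}
There are an absolute constant $C_1$ and an integer $b\ge100$ with the following property. Let $0<R_{i+1}\le R_i/b$ for $i\ge0$, and let $f$ be a finite sum of exponentials with frequencies in $0<|\lambda|\le R_0$. Write $f_i$ for its part with $R_{i+1}<|\lambda|\le R_i$, and $f^i=\sum_{l\ge i}f_l$. Let $s\ge1$. Suppose that $Mf_i(x)\le\exp(2^is)$ for all $i$, and that $|f|\le1$ off a fraction $1/4$ of every window of radius at least $s/R_0$. Then
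$$[f^i]_{R_i}\le\exp(C_12^is),\qquad i\ge0 .$$
\end{lemma}

\noindent{\bf Proof:} We use downward induction, since $f^i=0$ for large $i$. Put $s'=2^is$. If $b\ge e^{2C_1}$, the bound for $i+1$ shows that the derivatives of $f^{i+1}$ at $x$ of order $\nu\ge s'$ are at most $(2R_i)^\nu$ in modulus. Let $P$ be the Taylor polynomial formed by the other orders. On the window of radius $s'/R_i$ we then have $|f^{i+1}-P|\le e^{2s'}$.

The mean of $|f-f^{i+1}|$ on this window is at most $2e^{s'}$. So $|P|\le1+8e^{s'}+e^{2s'}$ on half of it. By (P1) and (P2), $[f^{i+1}]_{R_i}\le e^{Cs'}$. By \eqref{mult}, $[f_i]_{R_i}\le Ce^{s'}$. These constants do not depend on $b$ or $C_1$. We may therefore choose $C_1$ first and $b$ afterwards.\hfill$\square$

\begin{lemma}\label{local}
Suppose that $[f]_R\le e^{c_0s}$ with $s\ge1$. Let $W$ be a window of radius $T\ge s/R$, and let $0<t\le\frac12$. The following hold with $C$ depending only on $c_0$.
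\begin{itemize}
\item[(a)] If $\chi(\lambda)=\prod_{l=1}^m(1-\lambda/\nu_l)$ with $|\nu_l|\ge R/b^2$, then $|\chi(D)f|\le(C/t^2)^m(|f|+1)$ off a fraction $t$ of $W$.
\item[(b)] If $|f|\le1$ off a fraction $t$ of $W$, then $|f^{(\nu)}|\le Ce^{C\sqrt t\,RT}(CR)^\nu$ on the middle half of $W$, for all $\nu$.
\end{itemize}
\end{lemma}

\noindent{\bf Proof:} Let $P$ be the Taylor polynomial of degree $k$ of $f$ at $x$. On $W$,
$$|(f-P)^{(\nu)}|\le[f]_R\,2^{-k}(4R)^\nu e^{4RT}.$$
Choose $k\le CRT$ so that this is at most $(4R)^\nu$. Part (b) follows from (P1) and (P2).

For (a), we may assume $P\ne0$ and $m\ge1$. Put $P_0=P$ and $P_l=(1-D/\nu_l)P_{l-1}$. By (P3), the mean of $|P_l/P_{l-1}|^{1/2}$ on $W$ is at most $C$. By the inequality between the arithmetic and geometric means, so is the mean of $|P_m/P|^{1/(2m)}$. Hence $|P_m|\le(C/t^2)^m|P|$ off a fraction $t$. Finally, $|P|\le|f|+1$ and $|\chi(D)(f-P)|\le(1+4b^2)^m$ on $W$.\hfill$\square$\\

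We can now state the inequality. It involves absolute constants $\theta_1,\theta_2,\theta_3\in(0,1)$ and $H$, where $\Gamma=\theta_1^{-2}$ is an integer. Given a measurable $F_0\subset\T$, put
$$F_{r+1}=F_r^{[\theta_1]},\qquad F_r^*=\big(F_r^{[\theta_2]}\big)^{[\theta_3]}.$$
Let $\mathcal P_0,\dots,\mathcal P_{r_1}$ be partitions of $\Lambda$ into \emph{blocks} of consecutive elements. We assume that each block of $\mathcal P_r$ is a union of at most $\Gamma$ blocks of $\mathcal P_{r+1}$, and that the blocks of $\mathcal P_{r_1}$ are singletons. Let $z_r$ be the total number of eigenvalues above $1/16$ of the matrices $T_I(1_{F_r^*})$, $I\in\mathcal P_r$.

\begin{theorem}\label{UP}
The constants can be chosen so that the following holds. If $\Lambda'\subset\Lambda$ meets at most $k$ blocks of $\mathcal P_r$, where $k\ge1$, then
$$\|p\|\le e^{Hk}\|p\|_{F_r^c}$$
for all $p$ in a subspace of $V_{\Lambda'}$ of codimension at most
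$$e^{Ck}\max\{z_{r'}:\ r\le r'\le r_1,\ \Gamma^{2(r'-r)}\le k\}.$$
\end{theorem}

\noindent{\bf Proof:} The constants are chosen in the following order, each being sufficiently small or large in terms of the earlier ones:
$$\theta_1\le\tfrac1{12},\quad\kappa=14\Gamma^3,\quad\Theta=10^4\kappa,\quad\theta_2\le\theta_1,\quad a_*,\quad\Xi>8a_*,\quad\theta_3,\quad H .$$
Until the final count of the codimension, $C$ depends on none of them. Write $F=F_r$ and $F^*=F_r^*$.

Suppose first that $r=r_1$. If $|F^*|>1/16$, then $z_r=N$ and there is nothing to prove. Otherwise apply (P4) on the set where $|p|\le2\|p\|_{F^c}$, which has measure at least $1/2$.

Let now $r<r_1$ and $\Lambda'\ne\emptyset$. We argue by induction on $k$. Call $g\in V_\Lambda$ \emph{spread} if it is orthogonal to the $z_r$ eigenvectors counted above. If such a $g$ has its frequencies in one block, then $\|g\|_{F^*}\le\frac14\|g\|$. If it has them in two blocks, then $\|g\|_{F^*}\le\frac12\|g\|$. The subspace will be defined by requiring that certain functions, depending linearly on $p$, be spread or satisfy the induction hypothesis.

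\medskip\noindent{\it Step 1. Scales and weights.} For each block $I$ meeting $\Lambda'$, call $\min I-\frac12$ and $\max I+\frac12$ \emph{nodes}. There are at most $2k$ nodes. Fix one of them, and translate the frequencies so that it becomes $0$. This does not change the modulus of any function. The frequencies now lie in $\mathbb Z+\frac12$.

Consider the annuli $\mathcal A_i=\{b^{-i-1}<|\lambda|\le b^{-i}\}$, $i\in\mathbb Z$. Let $\chi_i(\lambda)=\prod(1-\lambda/\nu)$, where $\nu$ runs over the nodes in $\mathcal A_{i-1}\cup\mathcal A_i\cup\mathcal A_{i+1}$. Let $m_i=\deg\chi_i$, so that $\sum m_i\le6k$. For a sequence $(y_i)$, write $\widetilde y_i=\sum_l2^{-|i-l|}y_l$. Define
$$\mathcal L_j=\{i<j:\ m_i>0,\ m_{i+1}+\dots+m_j\le\Theta\widetilde m_i\},\qquad w_j=1+\#\mathcal L_j .$$
To reach the scale $j$, we shall remove the annuli of $\mathcal L_j$ by the operators $\chi_i(D)$, and the other outer annuli by subtraction. Exchanging the order of summation gives $\sum m_jw_j\le6k(1+3\Theta)$. If $i$ is the $l$-th smallest element of $\mathcal L_j$, the preceding ones belong to $\mathcal L_i$, so $w_i\ge l$. Hence
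\begin{equation}\label{wsum}
\sum_{i\in\mathcal L_j}w_i^{-2}\le2 .
\end{equation}
Put
$$\ell_i=\kappa H\widetilde m_i,\qquad a_i^\circ=\frac{8\ell_i}\Theta+\Xi\,\widetilde{(mw)}_i,\qquad a_i=\max(a_i^\circ,a_*),\qquad s_i=\max(a_i^\circ+\ell_i,\Theta a_*).$$

Among the annuli meeting $\{\frac12\le|\lambda|\le\max_\nu|\nu|\}$, merge each maximal run with $a_i^\circ<a_*$ into one \emph{long cell}. All other annuli are \emph{ordinary cells}. Along a long cell, $m_i=0$, $\chi_i=1$, and $a_i,s_i,\mathcal L_i$ are constant. We give the cell these values and the value $\ell=0$.

Renumber the cells $1,2,\dots$ from the outside, starting with the two annuli just beyond the above range. Let $J$ be the last cell meeting that range. Cell $j$ is $\{R_{j+1}<|\lambda|\le R_j\}$, where $R_{j+1}\le R_j/b$, with equality for ordinary cells. By construction,
\begin{equation}\label{slow}
a_{j\pm1}\le2a_j,\quad s_{j\pm1}\le2s_j,\quad\max(a_j,\ell_j)\le s_j\le\Theta a_j,\quad m_jw_j\le a_j/\Xi .
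\end{equation}
Put $h_0=0$ and $h_j=a_1+\dots+a_j$. Two long cells are separated by an annulus with $a_i^\circ\ge a_*$. Therefore
\begin{equation}\label{budget}
h_J\le2\sum_ia_i^\circ+3a_*\le\frac{288\kappa}{\Theta}Hk+C\Xi\Theta k\le\frac{Hk}4 .
\end{equation}

Let $Y$ be a product of some of the $\chi_l$ with $l<i$. On $|\zeta|\le2R_i$ we have $\log|Y|\le C\sum_{l<i}m_lb^{l-i}\le Ca_i/\Xi$. So \eqref{mult} gives
\begin{equation}\label{Ybound}
M(Y(D)g)\le e^{a_i/10}Mg\qquad\text{if $g$ has frequencies in }[-R_i,R_i].
\end{equation}
If only indices $l\le i-3$ occur, the zeros of $Y$ have modulus at least $bR_i$. The same sum then gives
\begin{equation}\label{Ylow}
|Y|\ge e^{-a_i/10}\quad\text{on }[-R_i,R_i].
\end{equation}

Let $p_j$ be the part of $p$ in cell $j$, and $p^j=\sum_{i\ge j}p_i$. Put
$$\eta=\|p\|_{F^c}+e^{-Hk}\|p\|,\qquad\mathcal N=\max_{j\le J}\big\{\eta,\ e^{-h_j}\|\chi_j(D)p_j\|,\ e^{-h_j-\ell_j}\|p_j\|\big\}.$$
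Our aim is to show that, for all $j\le J$,
\begin{equation}\label{aim}
\|\chi_j(D)p_j\|\le\tfrac12e^{h_j}\mathcal N,\qquad\|p_j\|\le\tfrac12e^{h_j+\ell_j}\mathcal N .
\end{equation}
This will force $\mathcal N=\eta$.

\medskip\noindent{\it Step 2. Removal of the outer cells.} Define
$$\mu_0=M(p1_{F^c}),\qquad\mu_i=e^{-h_i}M(\chi_i(D)p_i)+e^{-h_i-\ell_i}Mp_i,\qquad E_j=e^{h_j}\sum_{i=0}^J2^{-|i-j|}\mu_i .$$
We may assume $p\ne0$. Then
\begin{equation}\label{Ej}
\|E_j\|\le Ce^{h_j}\mathcal N,\qquad\tfrac12e^{a_j}\le E_j/E_{j-1}\le2e^{a_j}.
\end{equation}
Fix $j\le J$, $\theta\in\{\theta_1,\theta_2\}$ and $x\notin F^{[\theta]}$. In this step, $E_i$ stands for $E_i(x)$. Let $Y=\prod_{i\in\mathcal L_j}\chi_i$. We claim that
\begin{gather}
|Y(D)p^j|\le E_j\ \text{ off a fraction $3\theta$ of every window at $x$ of radius}\ge s_j/R_j,\label{claim1}\\
[Y(D)p^{j+l}]_{R_{j+l}}\le E_j\exp(C2^ls_j),\qquad l\ge0.\label{claim2}
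\end{gather}

Let $Y_i$ be the product of the $\chi_l$ with $l\in\mathcal L_j$ and $l<i$. Put $\varphi_i=Y_i(D)p^i$. We construct successively numbers $Q_1,\dots,Q_j$ such that $|\varphi_i|\le Q_i$ off an exceptional part of each window of radius at least $s_i/R_i$. These radii increase with $i$. The exceptional fractions will add up to at most $3\theta\le\frac14$.

Since $\varphi_1=p$, we may take $Q_1=2^jE_0/\theta$. The exceptional part consists of $F$, of fraction at most $\theta$, and of a fraction $2^{-j}\theta$ given by Markov's inequality.

Suppose that $Q_i$ is constructed. By \eqref{slow}, \eqref{Ybound} and \eqref{Ej},
$$M(Y_i(D)p_{i+l})(x)\le e^{a_{i+l}/10+\ell_{i+l}}E_{i+l}\le E_i\exp(6\cdot2^ls_i)$$
for $0\le l\le J-i$. Lemma \ref{inner}, applied to $\varphi_i/(Q_i+E_i)$, gives
\begin{equation}\label{type}
[Y_i(D)p^{i+l}]_{R_{i+l}}\le(Q_i+E_i)\exp(C2^ls_i),\qquad l\ge0.
\end{equation}
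For $i<j$ we have
$$\varphi_{i+1}=\begin{cases}\chi_i(D)\varphi_i-Y_i(D)\chi_i(D)p_i,&i\in\mathcal L_j,\\ \varphi_i-Y_i(D)p_i,&i\notin\mathcal L_j.\end{cases}$$
In the first case, apply Lemma \ref{local}(a) with $t=\theta/(2w_i^2)$. Since $m_iw_i\le a_i/\Xi$, it gives $|\chi_i(D)\varphi_i|\le e^{a_i/10}(2Q_i+E_i)$ off a further fraction $t$. By \eqref{wsum}, these fractions sum to at most $\theta$. In both cases, bound the subtracted term by \eqref{Ybound} and Markov's inequality, discarding a fraction $2^{i-j}\theta$. As $a_i\ge a_*$ is large, we can take
$$Q_{i+1}=e^{a_i/5}\big(Q_i+2^{j-i}e^{\ell_i'}E_i\big).$$
Here $\ell_i'=\ell_i$ if $m_i>0$ and $i\notin\mathcal L_j$, and $\ell_i'=0$ otherwise.

Put $\Sigma_i=a_{i+1}+\dots+a_j\ge(j-i)a_*$. If $\ell_i'\ne0$, the definition of $\mathcal L_j$ gives
$$\Sigma_i\ge\frac{8\kappa H}\Theta(m_{i+1}+\dots+m_j)>8\ell_i .$$
Moreover, $a_i+\dots+a_{j-1}\le2\Sigma_i$ and $E_i\le2^{j-i}e^{-\Sigma_i}E_j$. Solving the recursion, we obtain
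$$Q_j\le\frac{E_j}\theta\sum_{i=0}^{j-1}4^{j-i}\exp\Big(-\Big(1-\frac25-\frac18\Big)\Sigma_i\Big)\le E_j .$$
This proves \eqref{claim1}. Then \eqref{type} with $i=j$ gives \eqref{claim2}.

\medskip\noindent{\it Step 3. Removal of the inner cells.} Since $p_1=p_2=0$, fix $3\le j\le J$. We apply Step 2 with the index $j-2$. Let $Y$ be the corresponding product, and put $f=Y(D)p^{j-2}$ and $f^{\rm in}=Y(D)p^{j+2}$. Let $\omega=2/R_{j+1}$ and $e=\lceil C_2s_j\rceil$, with $C_2$ a large absolute constant. Define
$$u(\lambda)=1-\Big(\frac{\sin\omega\lambda}{\omega\lambda}\Big)^2,\qquad\psi=\sum_{l=e}^{2e}\binom{2e}lu^l(1-u)^{2e-l}.$$
On $\mathbb R$, $\psi$ is a binomial tail probability. Hence $0\le\psi\le1$, $1-\psi\le2(1-u)$, and $\psi\ge\frac12$ on cell $j$. It follows that $\psi(D)$ is the identity minus the convolution with a kernel $\phi$ such that
$$\operatorname{supp}\phi\subset[-4e\omega,4e\omega],\qquad|\phi|\le C/\omega .$$
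On the disc $|\zeta|\le4R_{j+2}$ we have $|u|\le1/100$, so $|\psi|\le2^{-e}$. By \eqref{mult2} and \eqref{claim2}, a suitable $C_2$ gives, for every polynomial $\pi$,
\begin{equation}\label{leak}
|(\pi\psi)(D)f^{\rm in}(x)|\le E_{j-2}(x)\sup_{|\zeta|\le4R_{j+2}}|\pi(\zeta)|,\qquad x\notin F^{[\theta]}.
\end{equation}
We shall study
$$g=\psi(D)(f-f^{\rm in})=(\psi Y)(D)(p_{j-2}+p_{j-1}+p_j+p_{j+1}).$$
By \eqref{Ylow}, $|\psi Y|\ge\frac12\exp(-a_j/10)$ on cell $j$.

\medskip\noindent{\it Step 4. The cells $j-2,\dots,j+1$ are ordinary.} Let $\nu_1<\dots<\nu_\tau$ be the nodes in these cells, together with $\pm R_{j-2}$ and $\pm R_{j+2}$. Then $\tau\le m_{j-1}+m_j+4$. Let $\pi$ be any product, possibly empty, of distinct factors $(\lambda-\nu_l)/R_j$.

The radius $8e\omega$ lies between $s_{j-2}/R_{j-2}$ and $Cs_j/R_{j-2}$. Apply Lemma \ref{local}(b) to $f/E_{j-2}(x)$ on the window of this radius, using \eqref{claim1} and \eqref{claim2}. Together with the bounds on $\phi$ and \eqref{leak}, it gives
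$$|\pi(D)g(x)|\le C^\tau s_j\exp(C\sqrt\theta\,s_j)\,E_{j-2}(x),\qquad x\notin F^{[\theta]}.$$
By \eqref{slow}, the factor $C^\tau s_j$ and any further absolute constant are absorbed by $\exp(a_j/10)$. Since $h_{j-2}\le h_j-a_j$, we get from \eqref{Ej}
\begin{equation}\label{small}
\|\pi(D)g\|_{(F^{[\theta]})^c}\le\exp\big(h_j-\tfrac9{10}a_j+C\sqrt\theta\,s_j\big)\,\mathcal N .
\end{equation}
We choose $\theta_1$ and $\theta_2$ so that $C\sqrt{\theta_1}\le\frac14$ and $C\sqrt{\theta_2}\,\Theta\le\frac14$.

For $1\le l<\tau$, consider
$$\xi_l(\lambda)=\frac{R_j}{\lambda-\nu_l}+\frac{R_j}{\nu_{l+1}-\lambda},\qquad\pi_l(\lambda)=\xi_l(\lambda)\prod_{i=1}^\tau\frac{\lambda-\nu_i}{R_j}.$$
Each $\pi_l$ is a product of the kind allowed in \eqref{small}, times a number of modulus at most $2b^2$. If $\nu_l<\lambda<\nu_{l+1}$, the sum $\sum_{i\ne l}|\xi_i(\lambda)|$ telescopes on each side of $l$, and is at most $\xi_l(\lambda)$. Let $g_l=\pi_l(D)g$, and let $g_l^\circ$ be its part with frequencies in $(\nu_l,\nu_{l+1})$. Parseval's equality then gives
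\begin{equation}\label{half}
\sum_l\|g_l\|^2\le2\sum_l\|g_l^\circ\|^2 .
\end{equation}
The frequencies of $g_l^\circ$ lie in one block. We require each $g_l^\circ$ to be spread. Splitting the integral $\|g_l^\circ\|^2=\langle g_l,g_l^\circ\rangle$ between $F^*$ and its complement, we find
$$\|g_l^\circ\|\le\|g_l\|_{(F^*)^c}+\tfrac14\|g_l\|.$$
With \eqref{half}, this yields $\sum\|g_l^\circ\|^2\le4\sum\|g_l\|_{(F^*)^c}^2$.

If $\lambda\in(\nu_l,\nu_{l+1})$ lies in cell $j$, then $|\pi_l(\lambda)|\ge C^{-\tau}|\chi_j(\lambda)|$. Indeed, $\xi_l(\lambda)\ge b^{-2}$, and the $\nu_i$ which are not zeros of $\chi_j$ are at distance at least $R_j/(2b)$ from $\lambda$. Hence
$$\|\chi_j(D)p_j\|\le C^\tau\exp(a_j/10)\max_l\|g_l\|_{(F^*)^c}.$$
Now \eqref{small} with $\theta=\theta_2$, together with $s_j\le\Theta a_j$, gives the first inequality of \eqref{aim}.

If $m_j=0$, the second inequality follows from the first. If $\ell_j\ge Hk$, it follows from $\|p\|\le\exp(Hk)\eta$. In the remaining case, $\tau\le7\widetilde m_j$. So the part of $\Lambda'$ in the four cells meets at most
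$$k'=\lfloor7\Gamma\widetilde m_j\rfloor\le\frac{\ell_j}{2\Gamma^2H}<\frac k{\Gamma^2}$$
blocks of $\mathcal P_{r+1}$. We require $g$ to lie in the subspace given by the induction hypothesis. Then $\|g\|\le\exp(\ell_j/2)\|g\|_{F_{r+1}^c}$. Here $\ell_j\ge H\ge\Theta a_*$, so $s_j=a_j+\ell_j$. Using \eqref{small} with $\pi=1$ and $\theta=\theta_1$, we get
$$\|p_j\|\le2\exp(a_j/10)\|g\|\le2\exp\big(h_j+\tfrac34\ell_j-\tfrac12a_j\big)\mathcal N .$$
This proves \eqref{aim}.

\medskip\noindent{\it Step 5. One of the cells $j-2,\dots,j+1$ is long.} By \eqref{slow} and $\Xi>8a_*$, these cells contain no node, $\chi_j=1$, and $s_j\le4\Theta a_*$. The frequencies of $g$ lie in at most two blocks. We require $g$ to be spread, so that $\|g\|\le2\|g\|_{(F^*)^c}$. Put $F'=F^{[\theta_2]}$ and write
$$g=\psi(D)(f1_{F'^c})-\psi(D)f^{\rm in}+\psi(D)(f1_{F'}).$$
Lemma \ref{local}(b), on the window of radius $s_{j-2}/R_{j-2}$, gives $|f|\le C\exp(a_j/4)E_{j-2}$ outside $F'$. Since $|\psi|\le1$ on $\mathbb R$, this and \eqref{leak} bound the norm of the first two terms on $(F^*)^c$ by $C\exp(a_j/4+h_{j-2})\mathcal N$.

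For almost every $x\notin F^*$, the third term is $-\phi*(f1_{F'})(x)$. Let $W_x$ be the window of radius $4e\omega$ at $x$. The set $F'$ fills at most a fraction $\theta_3$ of it, so
$$|\phi*(f1_{F'})(x)|^2\le Cs_j^2\,\theta_3\operatorname*{mean}_{W_x}|f|^2 .$$
On $W_x$ we have $|f^{\rm in}|\le\exp(Cs_j)E_{j-2}(x)$, by \eqref{claim2}. The definition of $\mathcal N$ gives $\|f-f^{\rm in}\|\le\exp(Cs_j+h_{j-2})\mathcal N$. So the third term has norm at most $\sqrt{\theta_3}\exp(Cs_j+h_{j-2})\mathcal N$ on $(F^*)^c$. As $s_j\le4\Theta a_*$, we can choose $\theta_3$ with $\sqrt{\theta_3}\exp(Cs_j)\le1$. Then
$$\|p_j\|\le2\exp(a_j/10)\|g\|\le C\exp(h_j-a_j/2)\,\mathcal N ,$$
and \eqref{aim} holds in this case too.

\medskip\noindent{\it Step 6. Conclusion.} We now know that $\mathcal N=\eta$. By \eqref{budget}, $\|\chi_j(D)p_j\|\le\exp(Hk/4)\eta$ for all $j$, and $J\le Hk$. If $0$ is a nearest node to the frequency $\lambda$, then $|\lambda-\nu|\ge|\nu|/2$ for every node $\nu$, so $|\chi_j(\lambda)|\ge4^{-k}$. Repeat the argument with each node as the origin, and sum. We obtain
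$$\|p\|^2\le2Hk^2\,16^k\exp(Hk/2)\,\eta^2\le\tfrac14\exp(2Hk)\,\eta^2 .$$
By the definition of $\eta$, this gives $\|p\|\le\exp(Hk)\|p\|_{F^c}$.

None of the multipliers depends on $p$, so all our requirements are linear. There are at most $CHk^3$ of them. Each costs either $z_r$ dimensions, or the codimension given by the theorem for some $k'<k/\Gamma^2$ at level $r+1$. The total is at most $\exp(C\log^2(2k))$ times the maximum in the statement, which proves the theorem.\hfill$\square$

\section{Stability and error analysis of the estimator}

We return to an arbitrary number $d$ of variables.

\begin{theorem}\label{main}
There is an absolute constant $C$, and for each $q\ge1$ a constant $C_q$, such that for every $d\ge1$, every set $\Lambda\subset\mathbb Z^d$ of $N$ frequencies and every $n\ge CqN$,
$$\E\tr A_N^{-q}\le C_qN .$$
\end{theorem}

\noindent{\bf Proof:} Suppose first that $d=1$ and $n=2n'$, where $n'=\lceil C_0qN\rceil$ and $C_0$ is a large absolute constant. Write $\|p\|_n^2=\frac1n\sum_i|p(X_i)|^2$. Let $Z(L)$ be the number of eigenvalues of $A_N$ below $e^{-L}$. We show that
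\begin{equation}\label{tail}
\E Z(L)\le2Ne^{-2qL}\qquad\text{for }L\ge L_0(q).
\end{equation}
Integration then gives $\E\tr A_N^{-q}\le N(e^{qL_0(q)}+2)$.

\medskip\noindent{\it The range $L\le16HN$.} Put $k=\lfloor L/(16H)\rfloor$. Let $X$ be the first half of the sample, and take $F_0=F_X$ as in \eqref{defF}. Let $r_1$ be the least integer with $\Gamma^{r_1}\ge N/k$. Form $\mathcal P_r$ by cutting $\Lambda$ into consecutive blocks of $\Gamma^{r_1-r}$ elements, the last one possibly shorter. Then $\mathcal P_0$ has at most $k$ blocks.

The set $F_r^*$ is an enlargement of $F_0$ of ratio $\gamma_r=\Gamma^r(\theta_2\theta_3)^{-2}$. We have $\gamma_r\#I\le CN/k$ for $I\in\mathcal P_r$. If $\Gamma^{2r}\le k$, we also have $\gamma_r\le C\sqrt L\le cL$. So Proposition \ref{spread} gives $\E z_r\le Ne^{-cC_0qk}$ for these $r$. By Theorem \ref{UP},
\begin{equation}\label{one}
\|p\|^2\le e^{L/8}\|p\|_{F_0^c}^2
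\end{equation}
on a subspace whose expected codimension is at most $kNe^{Ck-cC_0qk}\le Ne^{-2qL}$.

Now condition on $X$. Let $G'$ be the sum of $1_{F_0^c}(X_i)v(X_i)v(X_i)^*$ over the second half of the sample. Its conditional mean is $S=n'T_\Lambda(1_{F_0^c})$. Put $Q=e^{3L/4}G_X+S$. Outside $F_0$ we have $v^*Q^{-1}v\le e^{-L/4}$. Apply \eqref{tropp}, with $\beta=e^{-L/4}$, to the summands of $Q^{-1/2}G'Q^{-1/2}$. It shows that the inequality of forms $\frac12S-G'\le\frac14Q$ holds on a subspace of expected codimension at most $N\exp(-e^{L/4}/4)\le Ne^{-2qL}$. On that subspace $S\le4G'+e^{3L/4}G_X$, and hence
\begin{equation}\label{two}
\|p\|_{F_0^c}^2\le2e^{3L/4}\|p\|_n^2+e^{-L/4}\|p\|^2 .
\end{equation}
For large $L$, \eqref{one} and \eqref{two} imply $\|p\|^2\le e^L\|p\|_n^2$. The min-max principle gives \eqref{tail}.

\medskip\noindent{\it The range $L>16HN$.} Choose $N$ of the sample points maximizing the modulus of the corresponding minor of $B_N$. Let $\Omega$ be the set where all the Lagrange functions of $V_\Lambda$ for these points have modulus at most $1$. By Cramer's rule, $\Omega$ contains the whole sample. A union bound over the $N$ chosen indices gives
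$$\mathbb P(|\Omega|\le t)\le\binom nNt^{n-N}\le2^nt^{n/2},\qquad 0<t<1 .$$
On $\Omega$ we have $|p|\le n\|p\|_n$. Take $t=e^{-L/(4N)}$. If $|\Omega|>t$, then (P4) gives
$$\|p\|^2\le C^{2N}n^2e^{L/2}\|p\|_n^2\le e^L\|p\|_n^2,$$
because $H$ and $L_0(q)$ are large. Thus $\mathbb P(Z(L)>0)\le2^ne^{-Ln/(8N)}\le e^{-2qL}$, and \eqref{tail} follows.

\medskip\noindent{\it General $n$ and $d$.} For $n>2n'$, the matrix $A_N$ is the average of the Gram matrices of all subsamples of size $2n'$. The bound persists because $A\mapsto\tr A^{-q}$ is convex.

For $d>1$, the map $\lambda\mapsto\lambda\cdot(1,m,\dots,m^{d-1})$ is injective on $\Lambda$ for large integers $m$. If $x$ is uniform on $\T$, then $(x,mx,\dots,m^{d-1}x)$ converges in law to the uniform law on $\T^d$ as $m\to\infty$. The quantity $\tr A_N^{-q}$, taken to be $+\infty$ for a singular matrix, is a nonnegative lower semicontinuous function of the sample. The bound therefore passes to the limit.\hfill$\square$

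\begin{remark}
The order $qN$ cannot be lowered in general. Take $\Lambda=\{0,\dots,N-1\}$. With probability $(\epsilon/\pi)^{n-1}$, all the points lie within $\epsilon$ of $X_1$. The polynomial $(e^{ix}-e^{iX_1})^{N-1}$ then shows that $\lambda_{\min}(A_N)\le\epsilon^{2(N-1)}$. Letting $\epsilon\to0$, we see that $\E\tr A_N^{-q}=\infty$ whenever $n-1<2q(N-1)$.
\end{remark}

Let $\pi_Nf$ be the orthogonal projection of $f$ on $V_\Lambda$.

\begin{corollary}\label{risk}
In the model \eqref{model}, the following hold for every $d$ and $\Lambda$.
\begin{itemize}
\item[(i)] If $f\in V_\Lambda$ and $n\ge CN$, then $\sigma^2N/n\le\E\|f-\widehat f_{n,N}\|^2\le C\sigma^2N/n$.
\item[(ii)] If $f\in L^2$, $1\le s<2$ and $n\ge C_sN$, then
$$\big(\E\|f-\widehat f_{n,N}\|_{L^s}^s\big)^{1/s}\le C_s\Big(\|f-\pi_Nf\|+\sigma\sqrt{N/n}\Big).$$
\item[(iii)] If $q\ge1$, $n\ge CqN$ and $0<\delta<1$, then $\lambda_{\min}(A_N)\ge(\delta/(C_qN))^{1/q}$ with probability at least $1-\delta$.
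\end{itemize}
\end{corollary}

\noindent{\bf Proof:} The part of the estimator due to the noise has mean squared norm $\sigma^2n^{-1}\E\tr A_N^{-1}$. Since $\tr A_N=N$, we have $\tr A_N^{-1}\ge N$. With Theorem \ref{main}, this proves (i) and reduces (ii) to the case $\sigma=0$.

In that case, add an independent point $X_{n+1}$. Let $r_{n+1}$ be the residual at this point of the least squares fit to all $n+1$ points. By exchangeability and comparison with $\pi_Nf$, we have $\E|r_{n+1}|^2\le\|f-\pi_Nf\|^2$. The leave-one-out formula reads
$$(f-\widehat f_{n,N})(X_{n+1})=(1+K)\,r_{n+1},\qquad K=\tfrac1nv(X_{n+1})^*A_N^{-1}v(X_{n+1}).$$
Since $\|v\|^2=N$, Jensen's inequality gives $\E K^q\le(N/n)^qN^{-1}\E\tr A_N^{-q}$. H\"older's inequality with $q=2s/(2-s)$ now gives (ii). Part (iii) is Markov's inequality.\hfill$\square$\\

Finally, we come back to the Chebyshev estimator of \cite{BK} and to its tensor product version, now with an arbitrary set of degrees.

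\begin{corollary}
Let the $X_i$ be independent with the product arcsine law on $[-1,1]^d$, and take all norms with respect to this law. Fit the orthonormal tensor Chebyshev polynomials indexed by any finite set $\mathcal I\subset\mathbb N_0^d$. Put
$$N^*=\sum_{\mathbf m\in\mathcal I}2^{\#\{i:\,m_i\ne0\}}\le2^d\,\#\mathcal I .$$
Then Theorem \ref{main}, the upper bound in Corollary \ref{risk}(i), and parts (ii) and (iii) of that corollary hold with $N^*$ in place of $N$. In particular, for fixed $d$, the variance has the optimal order $\sigma^2\#\mathcal I/n$ as soon as $n\ge C2^d\#\mathcal I$.
\end{corollary}

\noindent{\bf Proof:} The substitution $x_i=\cos\vartheta_i$ maps the space isometrically into $V_\Lambda$, where $\Lambda$ consists of the $N^*$ vectors obtained from $\mathcal I$ by changes of sign. It turns the arcsine law into the uniform law. The Gram matrix is a compression of that of $V_\Lambda$. By interlacing, the traces of its negative powers are no larger. The quantity $K=\sup_p|p(X_{n+1})|^2/\sum_{i\le n}|p(X_i)|^2$ does not increase on passing to a subspace either. The previous proofs therefore apply.\hfill$\square$

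\begin{remark}
The number $N^*$ is the maximum of the sum of the squared basis functions. It is the quantity in the stability condition $n/\log n\gtrsim N^*$ of \cite{CDL}. We do not prove Corollary \ref{risk}(ii) at the endpoint $s=2$, and we do not treat the other Jacobi weights. The constants given by the proof are very large.
\end{remark}

\end{document}
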